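# A jump in the optimal restart time for vertex cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a randomized backtracking search should run before it is restarted on the same instance. For the Weigt–Hartmann vertex cover algorithm on a random graph with $N$ vertices and fixed mean degree $c$, we prove that with high probability the best cutoff is either $(1+o(1))N$ or exponential in $N$, for every feasible number $xN$ of covering marks. It is linear near the easy phase, and everywhere if $c$ is small. For $c\ge148$ both cases occur, and withdrawing one mark switches from the first to the second. In the interior of the hard coverable phase, restarts always give an exponential speed-up. As $c(1-x)\to\infty$ in that phase, we find the leading-order cost exponent of every cutoff beyond $N$. The optimal exponent is a quarter of the one for rapid restarts.

---

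A randomized search can often be accelerated by abandoning it after $T$ steps and starting again with new random numbers [1,2]. When the typical running time is exponential in the size $N$ of the instance, the choice of $T$ is a problem in large deviations. Montanari and Zecchina [3] studied it for vertex cover (VC) on random graphs, writing $T=e^{N\tau_R}$. From a path-integral and replica calculation, displayed at one point of the phase diagram, they concluded that $\tau_R=0$ is the best choice for VC. They expected positive values in more general settings. Cocco and Monasson [4] were led to a cutoff of order $N$ for random 3-SAT.

In this letter we follow the optimal cutoff across the phase diagram, for the same problem and the same algorithm. Does it stay at $\tau_R=0$, and if not, how does it leave? We prove that it does leave, and that it can do so only by a jump.

Rigorous work on such questions has taken other directions. Heavy tails have been established for backtracking in graph coloring [5], and restarts are known to give exponential gains on specially constructed formulas [6]. The large deviations of the greedy independent set algorithm are known exactly [7,8]. They concern a single descent and, like the calculations in [3,4], they average over the instance. A restart does not redraw the instance, so we keep the graph fixed. Discontinuities of an optimal restart rate are familiar for one-dimensional random walks [9]. To our knowledge, neither such a discontinuity nor the optimality of a linear or exponential cutoff has been proved for backtracking on a standard random ensemble.

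The jump comes from two regimes of backtracking, which we first describe informally.

**(I)** Suppose that only the last $m\ll N$ decisions are revised. The vertices concerned span about $m^2/N$ edges. Almost all of these are isolated, and each isolated edge doubles the search. The first descent can have erred only in components with at least three vertices, of which there are about $m^3/N^2$. A time $T$ therefore repairs only about $(\log T)^{3/2}/\sqrt N$ errors, which is too few to pay for it. The difficulty is that successful runs are exponentially atypical, so these counts must be proved conditionally on success.

**(II)** Suppose that the mean degree $c$ is large and that $k$ vertices must stay uncovered. Revising the last $ke^s$ decisions multiplies the number of possible locations of a solution by about $e^{ks}$. It takes about $\exp(Ns^2/2c)$ steps. When $ck/N$ is large, the gain exceeds the cost over a long range of $s$.

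We now make this precise. Let $G=G(N,p)$ with $p=c/N$ and $c>0$ fixed, and put $q=1-p$. We have $X$ marks with which to cover all edges. Equivalently, we seek an independent set of size $k=N-X$. For a graph $F$, let $\alpha(F)$ be its independence number, $\mathrm{vc}(F)$ the size of a minimum cover, and $I(F)$ the number of independent sets.

We use three known facts. The ratio $\mathrm{vc}(G)/N$ converges in probability to a constant $x_c(c)$ [10], and $a(c)=c\,(1-x_c(c))$ satisfies [7,11]
$$
a(c)\ge\log(1+c),\qquad a(c)\sim2\log c\quad(c\to\infty).\tag{1}
$$
We also use the Chernoff, Harris and bounded differences inequalities, and the laws of large numbers for degrees and tree components [12].

The algorithm is the one used in [3], in the form given by Weigt and Hartmann [13]. Each vertex is free, covered or uncovered, and initially all are free. At a node of the search tree, the algorithm halts if all edges are covered. Otherwise it backtracks if no marks remain. Otherwise it picks a free vertex $v$ uniformly, with fresh randomness. If all neighbors of $v$ are covered, it tries first to uncover $v$ and then to cover it. If not, it tries first to cover $v$ and then, provided no neighbor is uncovered, to uncover it. For $X=\lfloor xN\rfloor$, the first descent typically succeeds when $x$ exceeds $x_b(c)=1-(1-e^{-c})/c$. The hard coverable phase is $x_c<x<x_b$.

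The symbols $\Pr$ and $\mathrm E$ refer to the choices of the algorithm, with $G$ fixed. An overline denotes the average over $G$, and "whp" means with probability tending to one over $G$ as $N\to\infty$. We always take $\mathrm{vc}(G)\le X\le N$. Let $R$ be the number of nodes visited by an uninterrupted run, let $P(T)=\Pr(R\le T)$, and let $P_0$ be the probability that the first descent succeeds. As in [3], the cost of an integer cutoff $T$ is its length times the mean number of runs:
$$
C(T)=T/P(T),\qquad C_*=\min_T C(T).\tag{2}
$$
An *optimal cutoff* $T_*$ is any minimizer. Note that $T_*\le C_*\le(N+1)/P_0$.

**Theorem 1.** *For every $c>0$ there are $K,\delta>0$ such that whp, simultaneously for all $X\ge \mathrm{vc}(G)$,*
$$
P_0\le P(T)\le P_0\exp\Big\{K\frac{(\log T)^{3/2}}{\sqrt N}\Big\}\qquad\text{for }N+1\le T\le e^{\delta N}.\tag{3}
$$
*Moreover, every optimal cutoff is either* linear, $T_*=N+O(\sqrt N\log^{3/2}N)$, *or* exponential, $T_*>e^{\delta N}$.

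**Theorem 2.** *(a) For every $c>0$ there is $x_1<x_b(c)$ such that whp the optimal cutoffs are linear for all $X\ge x_1N$.*

*(b) If $c$ is small enough, whp they are linear for all $X\ge\mathrm{vc}(G)$.*

*(c) If $x_c(c)<x\le1-5/c$ and $X=\lfloor xN\rfloor$, whp they are exponential.*

By (1), the interval in (c) is nonempty for $c\ge148$. For these $c$ there is therefore whp a value of $X$ such that the smallest optimal cutoff is linear with $X$ marks and exponential with $X-1$. For large $c$, the interval in (c) fills a fraction $1-O(1/\log c)$ of the hard coverable phase.

**Theorem 3.** *Let $c>0$, $x_c(c)<x<x_b(c)$ and $X=\lfloor xN\rfloor$. There is $\gamma>0$ such that whp $P(e^{\gamma N}C_*)\le e^{-\gamma N}$.*

Thus an uninterrupted run is exponentially slower than the best restart strategy. Also $P(T_*)\le e^{-\gamma N}$, so in case (c) the best strategy makes exponentially many runs, each exponentially long.

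**Theorem 4.** *Put $\kappa=c(1-x)$, $\Lambda=N\kappa^2/c$ and $X=\lfloor xN\rfloor$. For every $\epsilon>0$ there is $\kappa_0$ with the following property. If $x>x_c(c)$ and $\kappa\ge\kappa_0$, then whp every $T=e^{r\Lambda}\ge N+1$ satisfies*
$$
\Big|\frac{\log C(T)}{\Lambda}-r-\max\Big\{\frac12-\sqrt{2r},\,0\Big\}\Big|\le\epsilon.\tag{4}
$$

The limiting curve starts at $1/2$ and has its unique minimum, $1/8$, at $r=1/8$. To leading order in $\kappa$, rapid restarts therefore have cost exponent $c(1-x)^2/2$. The optimal exponent and the optimal $\tau_R$ are both $c(1-x)^2/8$. The initial rise of the cost implied by (3) is hidden in the error $\epsilon$.

We begin the proofs by describing a single run. List the vertices in a uniformly random order $v_1,\dots,v_N$, and let the first descent treat them from $v_N$ down to $v_1$. When convenient we generate the order from independent uniform labels $t_v\in[0,1]$, increasing with the index. Put $U_m=\{v_1,\dots,v_m\}$ and $H_m=G[U_m]$. Let $M$ be the set of vertices with no neighbor of smaller index, and define
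$$
f(m)=\alpha(H_m)+|M\setminus U_m|,\qquad m_*=\min\{m:f(m)\ge k\}.\tag{5}
$$
We have $f(0)=|M|$ and $f(N)=\alpha(G)$. The increment $f(m)-f(m-1)$ is $0$ or $1$, and it is $0$ if $v_m\in M$. Each isolated edge of $G$ contributes exactly $1$ to $f(m)$, for every $m$.

The first descent uncovers a vertex precisely when it lies in $M$, and such a vertex has no free neighbor. When $m$ vertices are free, it therefore remains to cover $H_m$ with $\mathrm{vc}(H_m)+f(m)-k$ marks. If $m_*=0$, the first descent succeeds.

If $m_*>0$, write $w=v_{m_*}$, $H=H_{m_*-1}$ and $h=\mathrm{vc}(H)$. Since $f$ increases at $m_*$, the vertex $w$ lies neither in $M$ nor on an isolated edge of $G$. Also $\alpha(H)+1=\alpha(H_{m_*})\le k$ and $\mathrm{vc}(H_{m_*})=h\ge1$. The run reaches $w$ with $h$ marks, covers it, and searches $H$ exhaustively with $h-1$ marks. It then uncovers $w$ and succeeds in that branch. In particular, $P_0=\Pr(A)$ for the event $A=\{|M|\ge k\}$.

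Let $\mathbb T(F)$ be the random search tree of a graph $F$ with unlimited marks, each branch being continued until no vertex is free. Its leaves correspond bijectively to the independent sets of $F$. If $F$ has an edge, call a node a *dead end* when it is the first on its branch with $\mathrm{vc}(F)-1$ covered vertices. Every branch contains one. Let $Z(F)$ be the number of dead ends. The failed search of $H$ is $\mathbb T(H)$ cut at its dead ends.

**Lemma 1.** *We always have $R\le(N+1)I(H_{m_*})$. If $m_*>0$, then:*

*(i) $R\ge2^{-k}I(H)$;*

*(ii) $H$ has at most $1+\log_2R$ isolated edges;*

*(iii) some set $B$ of at most $\log_2R$ vertices has $\sum_{v\in B}(d_v+1)\ge h-1$, where $d_v$ is the degree in $G$.*

*Proof.* After $N-m_*$ steps the run stays within a tree of depth $m_*$ with $I(H_{m_*})$ leaves. This gives the upper bound.

At a dead end at most $\alpha(H)+1\le k$ vertices are free, so at most $2^k$ leaves lie below it. This gives (i).

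The $h-1$ covered vertices of a dead end miss some edge, so they lie in at most two minimum covers. A graph with $\nu$ isolated edges has at least $2^\nu$ minimum covers. This gives (ii).

For (iii), descend through the failed search, always taking a child with fewest dead ends below it. This path has at most $\log_2R$ nodes with two children. Let $B$ consist of the vertices chosen at these nodes. Every uncovered vertex of the path is in $B$, and every covered vertex outside $B$ has an uncovered neighbor. So the $h-1$ covered vertices lie in $B$ or are adjacent to it. ∎

Next we record what is needed from the graph. Put $\rho=ce^{-2c}/4$ and $\Delta=8e^{1+3c}$. Whp $G$ has at least $\rho N$ isolated edges, and at least $c^2e^{-3c}N/4$ components that are paths on three vertices. Whp also
$$
\Sigma_n:=\sum_{F}\ \prod_{v\in F}(d_v+1)\le Nc^{n-1}\Delta^n\qquad\text{for all }n\ge1,\tag{6}
$$
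where $F$ runs over the subtrees of $G$ with $n$ vertices.

To see (6), bound the product by $4$ raised to the number of edges meeting $F$. This gives
$$
\overline{\Sigma_n}\le\binom Nn n^{n-2}(4p)^{n-1}(1+3p)^{nN}\le2^{-n}Nc^{n-1}\Delta^n .
$$
By Markov's inequality, (6) fails for some $n>n_0$ with probability at most $2^{-n_0}$. For fixed $n$, the sum $\Sigma_n$ is a fixed linear combination of counts of connected subgraphs. Each count has variance $O(N)$, because the union of two overlapping copies is connected. Chebyshev's inequality therefore handles $n\le n_0$, and we let $n_0\to\infty$.

From (6) we get $\sum_v(d_v+1)^2\le\Sigma_1+\Sigma_2\le DN$, where $D=\Delta+c\Delta^2$. Changing $t_v$ changes $|M|$ by at most $d_v+1$. Hence
$$
\Pr\big(\big||M|-\mathrm E|M|\big|\ge s\big)\le2e^{-2s^2/(DN)},\qquad \mathrm E|M|=\sum_v\frac1{d_v+1}=(1-x_b+o(1))N,\tag{7}
$$
the last equality holding whp. From now on $G$ has all these properties.

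The next lemma controls the order conditionally on success. It holds however small $P_0$ is.

**Lemma 2.** *For every graph, every $k\le\alpha(G)$, every vertex set $S$ and every $m\le N/2$,*
$$
\Pr(S\subseteq U_m\mid A)\le\prod_{v\in S}\frac{2m(d_v+1)}N .
$$

*Proof.* Fix $v_1,\dots,v_j$ and a further vertex $v$. Order the unlisted vertices by fresh uniform labels, and let $V'$ be the set of unlisted neighbors of $v$. Let $\chi$ indicate that $A$ holds after $v$ is moved to position $j+1$. Thus $\chi$ does not depend on $t_v$, and $\mathrm E\chi=\Pr(A\mid v_1,\dots,v_j,\ v_{j+1}=v)$.

After the move no vertex of $V'$ is in $M$. Raising a label in $V'$ can then only enlarge $M$, so $\chi$ is nondecreasing in these labels. Let $t'$ be the smallest label in $V'$, or $1$ if $V'$ is empty. If $t_v<t'$, the move does not change $M$. Harris's inequality, applied with the labels outside $V'$ fixed, gives
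$$
\Pr(A\mid v_1,\dots,v_j)\ge\mathrm E[\chi t']\ge\frac{\mathrm E\chi}{d_v+1}.
$$
By Bayes' rule, $\Pr(v_{j+1}=v\mid A,v_1,\dots,v_j)\le(d_v+1)/(N-j)$. Multiply these bounds, and sum over the at most $m^{|S|}$ choices of positions for the vertices of $S$. ∎

*Proof of Theorem 1.* Let $b(U)$ count the vertices lying in components of $G[U]$ with at least three vertices. Let $Y_m$ count the isolated edges of $G$ contained in $U_m$. Both $b(U_m)$ and $Y_m$ are nondecreasing in $m$. Set
$$
\Gamma=2c^2(8\Delta)^3,\qquad\mu=\min\Big\{\frac12,\frac1{16c\Delta},\frac\rho{64\Gamma}\Big\},\qquad\xi=\frac{\rho\mu^2}{32}.
$$
Take $N+1\le T\le e^{\delta N}$, and put $\ell=\log_2T$ and $m_0=\lceil(512N\ell/\rho)^{1/2}\rceil$. We require $\delta\le\rho\mu^2/1000$, so that $m_0\le\mu N$ for large $N$. Let $u$ be the largest $m$ with $Y_m\le\ell+1$ and $b(U_m)\le\xi N$.

We first show that $R\le T$ implies $m_*\le u$, and hence $f(u)\ge k$. We may assume $m_*>0$. Lemma 1(ii) gives $Y_{m_*}\le\ell+1$. Lemma 1(iii) and Cauchy–Schwarz give $h\le1+\sqrt{DN\ell}$. Every non-isolated vertex of $H_{m_*}$ belongs or is adjacent to a given cover of size $h$, so $b(U_{m_*})\le\sqrt{DNh}$. This is at most $\xi N$ if $\delta$ is small enough.

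Now we replace the backtracking by a reshuffle. Condition on the set $U_u$ and on the order outside it. The event $\{u=m\}$ depends only on the sets $U_m$ and $U_{m+1}$, so the order inside $U_u$ remains uniform.

A component of $G[U_u]$ with one or two vertices always meets $M$ in a maximum independent set. In a component with $n\ge3$ vertices, a given maximum independent set precedes the other vertices with probability at least $2^{-n}$, and it then lies in $M$. These events are independent across components. So $|M|=f(u)$ with conditional probability at least $2^{-b(U_u)}$. For each $m$ it follows that
$$
\Pr(f(u)\ge k,\ u=m)\le P_0\,\mathrm E\big[2^{b(U_m)}\mathbf 1_{u=m}\mid A\big].\tag{8}
$$

We need two conditional estimates. The quantity $4^{b(U_m)}$ is at most the sum of $\prod_F4^{|F|}\mathbf 1_{F\subseteq U_m}$ over all families of vertex-disjoint subtrees $F$ of $G$ with at least three vertices each. For $m\le\mu N$, Lemma 2 and (6) give
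$$
\mathrm E\big[4^{b(U_m)}\mid A\big]\le\exp\Big\{\sum_{n\ge3}\Big(\frac{8m}N\Big)^n\Sigma_n\Big\}\le e^{\Gamma m^3/N^2}.\tag{9}
$$

The second estimate is
$$
\Pr(Y_m\le\ell+1\mid A)\le2e^{-\rho m^2/(32N)}\qquad(m\ge m_0).\tag{10}
$$
The conditioning can be dropped here, since $A$ depends only on the relative order of the vertices outside isolated edges. The number of isolated edges with both labels below $m/(2N)$ is binomial, with mean at least $\rho m^2/(4N)\ge128\ell$. It is at most $\ell+1$ with probability at most $e^{-\rho m^2/(32N)}$. The total number of labels below $m/(2N)$ is independent of the order, and is at most $m$ with probability at least $1/2$. This proves (10).

For $m_0<m\le\mu N$, Cauchy–Schwarz with (9) and (10) bounds the expectation in (8) by $\sqrt2\,e^{-\rho m^2/(128N)}\le\sqrt2\,N^{-4}$. The values $m>\mu N$ together contribute at most $2^{\xi N}\cdot2e^{-\xi N}$, by the definition of $u$ and (10). So for large $N$,
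$$
\Pr(f(u)\ge k,\ u>m_0)\le N^{-2}P_0.\tag{11}
$$
For $u\le m_0$ we use $b(U_u)\le b(U_{m_0})$ and (9). Altogether,
$$
P(T)\le P_0\big(e^{\Gamma m_0^3/N^2}+N^{-2}\big).
$$
This is the upper bound in (3), with $K$ an absolute constant times $\Gamma\rho^{-3/2}$. The lower bound holds because a descent has at most $N+1$ nodes.

We finally require $\delta\le1/(4K^2)$. If $N+1\le T_*\le e^{\delta N}$, then $C(T_*)\le(N+1)/P_0$ and (3) give
$$
\log\frac{T_*}{N+1}\le K\frac{(\log T_*)^{3/2}}{\sqrt N}\le\frac12\log T_* .
$$
So $T_*\le(N+1)^2$, and the first inequality then yields $T_*\le N+O(\sqrt N\log^{3/2}N)$.

To exclude short cutoffs, define $u$ and $m_0$ with $T=N+1$, and suppose that $R\le N-m_0$. If $m_*=0$, the run halts with more than $m_0$ free vertices, and these span no edge. If $m_*>0$, then $m_*\ge N+1-R>m_0$. In both cases $u>m_0$ and $f(u)\ge k$. By (11), every cutoff up to $N-m_0$ costs at least $N^2/P_0$ and is not optimal. Since $m_0=O(\sqrt{N\log N})$, the proof is complete. ∎

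*Proof of Theorem 2.* (a) A three-vertex path component contributes $2$ to $|M|$ with probability $1/3$, and $1$ otherwise. Choose $\eta>0$ with $\eta<c^2e^{-3c}/4$ and $\eta\log3<\delta/2$. Require $\lfloor\eta N\rfloor$ given components of this kind to contribute $2$. This has probability at least $3^{-\eta N}$ and raises the mean of $|M|$ by $\frac23\lfloor\eta N\rfloor$. The remaining contribution is concentrated as in (7). Hence $P_0\ge\frac12\,3^{-\eta N}$ for all $X\ge(x_b-\eta/2)N$. Then $T_*\le(N+1)/P_0\le e^{\delta N}$, and Theorem 1 applies.

(b) We follow the constants in the preceding proof as $c\to0$. Then $\rho\sim c/4$, $\Gamma=O(c^2)$, $K=O(\sqrt c)$, and eventually $\mu=1/2$. For small $c$, every set $U$ has $b(U)\le\Sigma_3\le c^2\Delta^3N\le\xi N$, with no condition on $\delta$. So $\delta=\rho/4000$ is admissible. The reshuffle argument, applied to all of $G$, gives $P_0\ge2^{-c^2\Delta^3N}$ for every $X\ge\mathrm{vc}(G)$. For small $c$ we again have $T_*\le(N+1)/P_0\le e^{\delta N}$.

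(c) Here $\kappa=c(1-x)\ge5$ and $k\ge\kappa/p$. For a fixed order and a random graph, the events $v_j\in M$ are independent and have probabilities $q^{j-1}$. Since $\int_0^\infty\log(1+e^{\kappa-s})\,ds\le\kappa^2/2+\pi^2/6$,
$$
\overline{P_0}\le e^{-\kappa k}\prod_{j\ge0}\big(1+e^{\kappa-pj}\big)\le\exp\Big\{-\frac Nc\Big(\frac{\kappa^2}2-\frac{\pi^2}6\Big)+O(1)\Big\}.\tag{12}
$$
Whp $P_0\le N\overline{P_0}$. By (3) and $\delta\le1/(4K^2)$, every cutoff $T\le e^{\delta N}$ costs at least $1/(2P_0)$.

We exhibit a cheaper cutoff. Put $y=\min\{c,e^\kappa\}$ and $m=\lfloor y/p\rfloor$. Then $a(y)>\kappa$: by $x>x_c$ if $y=c$, and by (1) otherwise. Averaged over $G$, the graph $H_m$ is $G(m,p)$. So with probability tending to one $\alpha(H_m)\ge k$, which implies $m_*\le m$ and $R\le(N+1)I(H_m)$. Furthermore,
$$
\overline{I(H_m)}=\sum_j\binom mjq^{\binom j2}\le O(N)\exp\Big\{\frac Nc\max_{s>0}\Big[s(1+\kappa-\log s)-\frac{s^2}2\Big]\Big\}.
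$$
The maximum is $W+W^2/2$, where $W+\log W=\kappa$. By Markov's inequality, whp the cutoff $T=\lceil N^3e^{(W+W^2/2)N/c}\rceil$ has $P(T)\ge1/2$.

For $\kappa\ge5$ we have $W>3.6$ and $\kappa-W-1=\log W-1>0.28$. Therefore
$$
\frac{\kappa^2}2-\frac{\pi^2}6-W-\frac{W^2}2=\frac{\kappa^2-(W+1)^2+1-\pi^2/3}2>\frac{0.28\cdot9.6-2.29}2>0 .
$$
So this cutoff is exponentially cheaper than every cutoff up to $e^{\delta N}$. ∎

For Theorem 3 we use a rare event in which $\eta N$ fewer isolated edges than usual fall into the failed search. Its probability is $e^{-O(\eta^2)N}$, while the saving is $e^{\Omega(\eta)N}$. The next lemma quantifies the saving.

**Lemma 3.** *Let $F'$ be the disjoint union of a graph $F$ and a matching $J$ with $j$ edges. Suppose that $F'$ has at most $N$ vertices and $\mathrm{vc}(F)\ge\lambda N+1$, with $\lambda>0$. Then for every $z>0$,*
$$
\Pr\big(Z(F')\le\tfrac14\,2^{\lambda j/2}z\big)\le2\Pr(Z(F)\le z)+4e^{-\lambda j/8}.
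$$

*Proof.* An *orientation* selects one endpoint of each edge of $J$. It defines a subtree of $\mathbb T(F')$, in which selected endpoints are only covered and the other endpoints only uncovered. Call a node of this subtree a *stop* if it is the first on its branch with $\mathrm{vc}(F)-1$ covered vertices in $F$. Distinct stops are incomparable, even for different orientations. Each stop has at most $\mathrm{vc}(F')-1$ covered vertices and is reached by a covering step, so a dead end of $F'$ lies at or below it. Thus $Z(F')$ is at least the total number of stops.

For a fixed orientation, the subtree can be generated as follows. At each node, first decide whether the next vertex lies in $J$, and if so which one it is. If it does not, follow an independent copy of $\mathbb T(F)$. The stops then correspond to the dead ends of this copy. Given the copy, the vertices of $J$ occupy uniformly random positions along each branch.

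Call a stop *good* if its path has met at least $\lambda j/2$ edges of $J$. Every stop has depth at least $\lambda N$. By the Chernoff bound for the hypergeometric law, it fails to be good with probability at most $e^{-\lambda j/8}$. By Markov's inequality, the orientation has more than $z/2$ good stops, except with probability at most $\omega=\Pr(Z(F)\le z)+2e^{-\lambda j/8}$.

By Markov's inequality again, with probability at least $1-2\omega$ this holds for at least half of the $2^j$ orientations. A good stop belongs to at most $2^{j-\lambda j/2}$ orientations. There are then more than $\frac14\,2^{\lambda j/2}z$ stops. ∎

*Proof of Theorem 3.* Let $Z$ be the number of dead ends in the failed search of $H$, with $Z=\infty$ if $m_*=0$. When $m_*>0$ we have $R\ge Z$.

For a bound in the other direction, note that the branch in which $w$ is uncovered can be obtained by pruning an independent copy of $\mathbb T(H)$. Let this copy have $Z'$ dead ends. The run visits only nodes with at most $h$ covered vertices. Each such node is an ancestor of a dead end, or is reached from one by a path with at most one covering step. There are $O(N^2Z')$ of these nodes, so $R\le N^3\max\{Z,Z'\}$ for large $N$. Given the labels, $Z$ and $Z'$ are independent and identically distributed. Jensen's inequality and (2) give
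$$
\Pr(Z\le z)^2\le P(N^3z)\le N^3z/C_*.\tag{13}
$$

Put $\sigma=\min\{x_b-x,x-x_c\}/5$. Whp $\alpha(G)\ge k+2\sigma N$. By (7), $|M|\le k-2\sigma N$ except with exponentially small probability. Since $f$ has increments at most one, we then have $2\sigma N\le m_*\le(1-2\sigma)N$. So the label $\theta=t_w$ lies in $[\sigma,1-\sigma]$, except with exponentially small probability.

Isolated edges contribute a constant to $f$, so $\theta$ is determined by the labels of the other vertices. Condition on those labels, and on the number $n$ of isolated edges whose two labels lie on the same side of $\theta$. Each isolated edge has this property with probability at least $1/2$. Up to a further exponentially small probability, we may therefore assume $n\ge\rho N/3$.

The number $Q$ of isolated edges with both labels below $\theta$ is now binomial, with parameters $n$ and $\varphi=\theta^2/(\theta^2+(1-\theta)^2)$. With $\lambda=\sigma^2\rho/6$, both $n\varphi$ and $n(1-\varphi)$ are at least $2\lambda N$. The graph $H$ is isomorphic to $F_Q$, where $F_i$ is the disjoint union of a graph fixed by the conditioning and $i$ edges.

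Choose $0<\eta<\lambda/2$ with $(\lambda+\eta)/(\lambda-\eta)\le2^{\lambda/16}$, and put $j=\lfloor\eta N\rfloor$. The event $|Q-n\varphi|>j$ has exponentially small probability. For $|i-n\varphi|\le j$, multiplying $j$ ratios of consecutive binomial probabilities gives
$$
\Pr(Q=i)\le2^{\lambda j/16}\Pr(Q=i-j).
$$
For these $i$ we also have $\mathrm{vc}(F_{i-j})\ge i-j\ge\lambda N+1$. Apply Lemma 3 to $F_{i-j}$ and $F_i$, sum over $i$, and remove the conditioning. We obtain
$$
P\big(\tfrac14\,2^{\lambda j/2}z\big)\le2\cdot2^{\lambda j/16}\Pr(Z\le z)+e^{-\Omega(N)}.
$$
Take $z=2^{-\lambda j/4}C_*$. By (13), the first term on the right is at most $2N^{3/2}2^{-\lambda j/16}$. Hence $P(\frac14\,2^{\lambda j/4}C_*)$ is exponentially small. ∎

Theorem 3 also shows that the convention (2) is harmless in the hard coverable phase. The exact mean time with cutoff $T$ is $\mathrm E\min\{R,T\}/P(T)$. For $T\le e^{\gamma N}C_*$, it lies between $(1-e^{-\gamma N})C(T)$ and $C(T)$. For larger $T$, it is at least $\frac12e^{\gamma N}C_*$. No schedule of varying cutoffs has a smaller mean time than the best fixed cutoff [1]. So $C_*$ is, up to a factor $1+o(1)$, the optimal mean time over all restart schedules.

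*Proof of Theorem 4.* We have $k\kappa=\Lambda+O(1)$ and $pk^2=\Lambda+O(1)$. Below, $O(k)$ has an absolute implied constant once $N$ is large. Such terms are negligible against $\Lambda$ for large $\kappa$, uniformly in $c$.

Fix $0<\zeta<\beta<1/2$, take $\kappa$ large in terms of $\beta$ and $\zeta$, and put $m=\lceil ke^{\beta\kappa}\rceil$. Since $x>x_c$, the mean number $\binom Nkq^{\binom k2}$ of independent $k$-sets is at least $1/2$. Hence $N\ge ke^{\kappa/2-2}\ge m$.

Let $I_k$ count the independent sets of size at most $k$. We claim that whp
$$
\big|\log I_k(H_m)-\tfrac12\beta^2\Lambda\big|\le2\zeta\Lambda\tag{14}
$$
holds for all but a fraction $e^{-\Lambda}$ of the orders.

Fix the order and let the graph be random. Put $j_0=\lfloor(\beta-\zeta)k\rfloor$. For a set of $j\le j_0$ vertices of $H_m$, the number of other vertices of $H_m$ with no neighbor in it is binomial with parameters $m-j$ and $q^j$. By Chernoff's bound, this number lies between $mq^j/3$ and $2mq^j$ except with probability $2\exp(-ke^{\zeta\kappa}/24)$. There are at most $(em/k)^k=e^{\beta\Lambda+O(k)}$ sets. For large $\kappa$, all these estimates hold except with probability $e^{-2\Lambda}$.

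When they hold, choosing vertices one at a time shows that the number of independent sets of size $j=sk\le j_0$ is
$$
\frac{m^jq^{\binom j2}}{j!}\,e^{O(k)}=\exp\big\{(\beta s-s^2/2)\Lambda+O(k)\big\}.
$$
The largest exponent is $(\beta^2-\zeta^2)\Lambda/2+O(k)$. A larger set counted by $I_k$ consists of an independent $j_0$-set and at most $k$ of its at most $3ke^{\zeta\kappa}$ non-neighbors. This adds a factor of at most $e^{\zeta\Lambda+O(k)}$. So (14) holds, and Markov's inequality proves the claim.

We now bound $P$ from above. If (14) holds and $m_*>m$, Lemma 1(i) gives $R>e^{(\beta^2/2-3\zeta)\Lambda}$. If $m_*\le m$, there is an independent $k$-set $S$ with $S\setminus U_m\subseteq M$. A member of $S$ at position $j>m$ must then be non-adjacent to at least $j-k$ earlier vertices outside $S$. Summing over the positions of $S$,
$$
\overline{\Pr(m_*\le m)}\le\frac{q^{\binom k2}}{k!}\Big(m+\sum_{j>m}q^{j-k}\Big)^k\le e^{-(1/2-\beta)\Lambda+O(k)}.
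$$
Thus whp
$$
P\big(e^{(\beta^2/2-3\zeta)\Lambda}\big)\le e^{-(1/2-\beta-\zeta)\Lambda}.\tag{15}
$$

For the lower bound put $m'=\min\{N,\lceil ke^{(1/2+\zeta)\kappa}\rceil\}$. Whp $\Pr(\alpha(H_{m'})\ge k)\ge1/2$. This follows from $x>x_c$ if $m'=N$. Otherwise it follows from (1), which gives $a(\kappa e^{(1/2+\zeta)\kappa})>\kappa$ for large $\kappa$. Given the set $U_{m'}$, a fixed independent $k$-set in it lies in $U_m$ with probability
$$
\binom mk\Big/\binom{m'}k\ge\Big(\frac m{em'}\Big)^k\ge e^{-(1/2-\beta+\zeta)\Lambda-O(k)}.
$$
In that case $m_*\le m$. Since $\alpha(H_{m_*})\le k$, Lemma 1 gives $R\le(N+1)I_k(H_m)$. Discarding the fraction $e^{-\Lambda}$ of orders that violate (14), we find that whp
$$
P\big(e^{(\beta^2/2+3\zeta)\Lambda}\big)\ge e^{-(1/2-\beta+2\zeta)\Lambda}.\tag{16}
$$
If $U_k$ is independent, it is contained in $M$. The same sampling argument with $k$ in place of $m$ therefore gives $P_0\ge e^{-(1/2+2\zeta)\Lambda}$.

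Apply (15) and (16) with $\beta=i/(2n)$ for $1\le i<n$, and with $\zeta=1/(100n^2)$. The function $P$ is nondecreasing, and $P_0\le P(T)\le1$ for $T\ge N+1$. It follows that
$$
-\Lambda^{-1}\log P(e^{r\Lambda})=\max\{1/2-\sqrt{2r},0\}+O(1/n)
$$
uniformly over $e^{r\Lambda}\ge N+1$. Choosing $n$ large and then $\kappa_0$ large proves (4). ∎

The four theorems also hold in the ensemble of [3], where $G$ has exactly $L=\lfloor cN/2\rfloor$ edges. The numbers of two- and three-vertex tree components obey the same laws of large numbers there. Every other property of $G$ that we needed is an intersection of boundedly many monotone properties, if the two sides of (14) are treated separately. A monotone property that holds whp in $G(N,c/N)$ also holds whp with $L$ edges, because the edge count of $G(N,c/N)$ falls on each side of $L$ with probability tending to $1/2$.

We have shown that the conclusion $\tau_R^{\rm opt}=0$ of [3] holds, in the sharp form $T_*\sim N$, near the easy phase and at small connectivity. At large connectivity it fails on most of the hard coverable phase, and no intermediate cutoff is ever optimal. We have not proved that there is only one jump, nor decided the particular point $c=3.2$, $x=0.6$ studied in [3]. The constants $5$ and $148$ are not optimized. The proofs of Theorems 1 and 3 use the isolated edges of $G$, and it would be interesting to extend them to random regular graphs and to algorithms that simplify the graph as they go.

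The trade-off between rare events and backtracking is due to Montanari and Zecchina [3], and the picture of a descent followed by a failed search to Cocco and Monasson [14] and Weigt and Hartmann [13]. The set $M$ is the one in the standard proof of the Caro–Wei bound [12]. The relation between exhaustive search and the number of independent sets is classical; see [15]. Balancing a random guess against an exponential search is also the principle of monotone local search [16].
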